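# Superfluous Components in Joint Likelihood-based Principal Components Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint likelihood-based principal components regression uses a response to choose components and then regresses the same response on them. We determine the effect on the $t$-values of components fitted in excess of the true number, for normal data with one response, when the number of predictors $p$ grows more slowly than the sample size. If the number $k$ of fitted components is fixed, each such $t$-value is asymptotically twice its counterpart in classical principal components regression, so a nominal 5% test rejects at least 32% of the time. If $k$ grows, there is a sharp transition at $k=\pi^2p/(12\log^3p)$. Below it, the $t$-value of the last component is inflated by an explicit factor that diverges at the threshold. Above it, that $t$-value grows like an explicit power of $p$. The results concern the global maximizer of the likelihood and rest on an exact reduction of the maximization to a scalar problem.

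## 1 Introduction

Classical principal components regression (PCR) picks its components without looking at the response. Ekvall (2020) showed that better components can often be found by maximizing a joint normal likelihood for the response and the predictors. In his data example, the fitted components are then judged by their $t$-values in a least squares regression. The number of components is uncertain there: one information criterion selects two and another four.

This raises a question that does not seem to have been asked. How large are the $t$-values of components that should not have been fitted? One could hope that using the response twice is harmless, since it is only one of $p+1$ variables in the likelihood and the sample is large compared to $p$. We show it is not harmless, and we find the size of the effect.

To be more specific, let $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$, $i=1,\dots,n$, be independent and normal with mean zero, $\mathbb E(Y_i\mid X_i)=\beta^\mathsf TX_i$, $\operatorname{var}(Y_i\mid X_i)=\sigma^2$, and $\operatorname{cov}(X_i)=\Sigma_X$. The model with $k$ components says

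$$\beta=U\gamma,\qquad \Sigma_X=\tau(I_p+UDU^\mathsf T),\tag{1}$$

where $U\in\mathbb R^{p\times k}$ has orthonormal columns, $D$ is diagonal and positive semi-definite, and $\tau>0$. A hat indicates a global maximizer of the joint likelihood, with components ordered by decreasing fitted variance. Let $t_j$ be the usual $t$-value of the $j$th coefficient in the regression of $Y_i$ on $\hat U^\mathsf TX_i$. Let $\tilde t_j$ be the same statistic for classical PCR, which uses the $k$ leading eigenvectors of $S_X=n^{-1}\sum_iX_iX_i^\mathsf T$. If the data follow (1) with $k_*<k$ components, we call components $k_*+1,\dots,k$ *superfluous*.

Suppose $p\to\infty$, $p/n\to0$, and

$$\left(\frac{12k}{\pi^2p}\right)^{1/3}\log p\to\kappa\in[0,\infty).\tag{2}$$

Our main result implies that, in probability,

$$\left|\frac{t_k}{\tilde t_k}\right|\to\frac{2}{1-\kappa}\quad\text{if }\kappa<1,\qquad\qquad\frac{\log t_k^2}{\log p}\to1-\frac1\kappa\quad\text{if }\kappa>1,$$

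while $\tilde t_k$ is bounded in probability in both cases. Neither limit depends on the true parameters. We also give the limits for the other superfluous components, and a statistic that stays calibrated on both sides of the threshold.

The closest earlier result is the asymptotic distribution of the joint estimator in Ekvall (2022), which assumes $p$ is fixed and $k=k_*$. For classical PCR with growing $p$, Green and Romanov (2024) derive limiting risks, and Bloemendal et al. (2016) give distributions of non-outlier sample eigenvectors. In those works the components do not depend on the response. For partial least squares, where they do, Lenartowicz and Plisiecki (2026) base per-component tests on held-out data. Rescaled chi-square limits are known for convex likelihoods such as the logistic one (Sur et al., 2019), but there the rescaling disappears as $p/n\to0$.

Several of our tools have precedents. Profiling out loadings by an eigenvalue problem is standard in factor analysis (Jöreskog, 1967), where negative unique variances have also been considered (van Driel, 1978). Eigenvectors of a weighted joint covariance matrix underlie the methods of de Jong and Kiers (1992) and Yu et al. (2006). The mechanism behind our transition is that of Cooper's (1956) bound state: a rank-one perturbation pulls an eigenvalue away from a sharply truncated spectrum.

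Section 2 contains the results, Section 3 their consequences for computing and calibration, and Section 4 a discussion of what remains open. Proofs omitted from the main text are in Appendix A.

## 2 Asymptotic results

### 2.1 Exact expressions

We begin with finite-sample formulas for the $t$-values. Let $S_Z=n^{-1}\sum_iZ_iZ_i^\mathsf T$, where $Z_i=(Y_i,X_i^\mathsf T)^\mathsf T$. Call the data *generic* if $S_Z$ is invertible, the eigenvalues $\lambda_1>\dots>\lambda_p$ of $S_X$ are distinct, and no eigenvector of $S_X$ is orthogonal to $\sum_iX_iY_i$. Normal data with $n>p$ are almost surely generic.

For $\alpha\in\mathbb R$ define

$$J_\alpha=\operatorname{diag}(\alpha,I_p),\qquad M_\alpha=S_Z^{-1/2}J_\alpha S_Z^{-1/2},\qquad b=S_Z^{-1/2}e_1,$$

where $e_1$ is the first standard basis vector. Let $\mu_1(\alpha)\le\dots\le\mu_{p+1}(\alpha)$ be the eigenvalues of $M_\alpha$, let $o_j$ be corresponding orthonormal eigenvectors, and put $b_j=o_j^\mathsf Tb$. For generic data, $\mu_j(\alpha)<1/\lambda_j<\mu_{j+1}(\alpha)$, and we set $\mu_{j+1}(-\infty)=1/\lambda_j$ by continuity. With $\phi(t)=t-1-\log t$, define

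$$g_n(\alpha,\tau)=\sum_{j=k+1}^{p+1}\phi\!\left(\frac1{\tau\mu_j(\alpha)}\right).$$

We write $\hat\lambda_j$ for the $j$th largest eigenvalue of $\hat\Sigma_X$ and $\tilde\sigma^2$ for the mean squared residual of classical PCR.

**Theorem 2.1.** *Suppose the data are generic and $1\le k<p$. Every maximizer of the joint likelihood corresponds to a minimizer $(\hat\alpha,\hat\tau)$ of $g_n$ over $[-\infty,\infty)\times(0,\infty)$, in the following way. If $\hat\alpha=-\infty$, then $\hat\beta$ is the ordinary least squares estimate. Otherwise, with $\mu_j$, $o_j$, and $b_j$ evaluated at $\hat\alpha$, the fitted covariance matrix of $Z_i$ is*

$$\hat\Sigma_Z=\hat\tau J_{\hat\alpha}+\sum_{j\le k}(1-\hat\tau\mu_j)S_Z^{1/2}o_jo_j^\mathsf TS_Z^{1/2}.\tag{3}$$

*In that case the functions*

$$F(\mu)=\sum_{j=1}^{p+1}\frac{b_j^2}{\mu_j-\mu},\qquad \hat F(\mu)=\sum_{j\le k}\frac{b_j^2}{\mu_j-\mu}+\frac{\sum_{j>k}b_j^2/(\hat\tau\mu_j)}{1/\hat\tau-\mu}$$

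*have the simple zeros $1/\lambda_1,\dots,1/\lambda_p$ and $1/\hat\lambda_1,\dots,1/\hat\lambda_k$, respectively, and*

$$\tilde t_j^2=\frac{(n-k)\lambda_j^2}{\tilde\sigma^2F'(1/\lambda_j)},\qquad t_j^2=\frac{(n-k)\hat\lambda_j^2}{\hat\sigma^2\hat F'(1/\hat\lambda_j)},\qquad j\le k.\tag{4}$$

Thus the two methods obey the same formula, except that the joint likelihood merges the last $p+1-k$ poles of $F$ into one.

### 2.2 Limits of the $t$-values

We make three assumptions. Unless we say otherwise, limits of random variables are in probability.

**Assumption 1.** The observations are independent and normal and follow (1) with $k_*\ge0$ components. The number $k_*$ and the parameters $\tau_*>0$, $\sigma_*^2>0$, $\gamma_*\in\mathbb R^{k_*}$, and $D_*=\operatorname{diag}(d_1,\dots,d_{k_*})$ do not depend on $n$, and every $d_i>0$.

**Assumption 2.** As $n\to\infty$, $p/n\to0$ and $\liminf\log p/\log n>0$.

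**Assumption 3.** The number of fitted components $k=k(n)$ exceeds $k_*$ and satisfies (2).

A fixed $k$ gives $\kappa=0$. Define

$$h_*=1+\frac{\tau_*}{\sigma_*^2}\sum_{i=1}^{k_*}\frac{(1+d_i)\gamma_{*i}^2}{d_i^2}.$$

This factor measures leakage of true signal into the superfluous components. It affects both methods and equals one if $\beta_*=0$.

**Theorem 2.2.** *Suppose Assumptions 1–3 hold. Let $j=j(n)$ satisfy $k_*<j\le k$ and $\log(k-j+1)/\log p\to\nu\in[0,1]$.*

1. *In distribution, $\tilde t_j^2\to h_*\chi^2_1$. For finitely many distinct indices the convergence is joint, with independent limits.*
2. *If $(1-\nu)\kappa<1$, then $|t_j/\tilde t_j|\to2/\{1-(1-\nu)\kappa\}$.*
3. *If $(1-\nu)\kappa>1$ and $j<k$, then $|t_j/\tilde t_{j+1}|\to2/\{(1-\nu)\kappa-1\}$.*
4. *If $\kappa>1$, then $\log t_k^2/\log p\to1-1/\kappa$.*

The proof uses three lemmas, which we state in rescaled variables. Let

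$$N=p+1-k_*,\qquad n'=n-k_*,\qquad\epsilon=\sqrt{N/n'}.$$

Rescaling the data does not change the $t$-values, so from now on we take $\tau_*=1$ and multiply $S_Z$ by $n/n'$. Put $b_*=1/(\sigma_*^2h_*)$ and, when $\hat\alpha$ is finite,

$$x_i=\frac{1-\mu_i}{\epsilon},\qquad\omega_i=\frac{b_i^2}{b_*},\qquad\bar x=\frac{1-1/\hat\tau}{\epsilon},\qquad\bar\omega=\sum_{i>k}\frac{\omega_i}{\hat\tau\mu_i}.$$

Then $x_1>\dots>x_{p+1}$, and $F(1-\epsilon x)$ and $\hat F(1-\epsilon x)$ equal $-b_*/\epsilon$ times

$$f(x)=\sum_{i=1}^{p+1}\frac{\omega_i}{x_i-x}\qquad\text{and}\qquad\hat f(x)=\sum_{i\le k}\frac{\omega_i}{x_i-x}+\frac{\bar\omega}{\bar x-x}.$$

Let $\mathsf m$ be the semicircle distribution on $[-2,2]$. All three lemmas hold under the conditions of Theorem 2.2. The first describes the global maximizer on a coarse scale.

**Lemma 2.3.** *With probability tending to one, $\hat\alpha$ is finite. Moreover, $\bar x\to0$, $\bar\omega\to1$, $x_{k_*+1}\to2$, $x_k\to2$, $x_{p+1}\to-2$, and $\sum_{i>k}\omega_i\delta_{x_i}\to\mathsf m$ weakly. Both $\hat\sigma^2$ and $\tilde\sigma^2$ tend to $\sigma_*^2$.*

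The second describes $f$ near a single pole.

**Lemma 2.4.** *For each $n$ there are independent standard normal $\zeta_1,\dots,\zeta_N$, not depending on $j$, such that $N\omega_j-\zeta_{j-k_*}^2\to0$. Moreover,*

$$N\min_{i\ne j}|x_i-x_j|\to\infty,\qquad\sum_{i\ne j}\frac{\omega_i}{|x_i-x_j|}=O_{\mathsf P}(1),\qquad\sum_{i\ne j}\frac{\omega_i}{x_i-x_j}\to-1.$$

The third measures the effect of cutting the sum at $k$.

**Lemma 2.5.** *Let $A(\Delta)=\sum_{i\le k}\omega_i/(x_i-x_k+\Delta)$. For every $\delta\in(0,1)$,*

$$A(N^{-\delta})\to\frac{\delta\kappa}2,\qquad\text{and}\qquad\sum_{i>k}\frac{\omega_i}{x_j-x_i}\to1+\frac{(1-\nu)\kappa}2.$$

The lemmas explain both phenomena. Seen from the edge $x=2$, the trailing poles contribute $-\int(2-y)^{-1}d\mathsf m(y)=-1$ to $f$. Merged at zero they contribute only $-1/2$, which doubles the $t$-values. In addition, the logarithmically large contributions from the two sides of $x_k$ cancel in $f$ but not in $\hat f$, which causes the transition.

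*Proof of Theorem 2.2.* Let $r_j$ and $\hat r_j$ be the zeros of $f$ and $\hat f$ immediately below $x_j$. They are bounded in probability, so $\lambda_j\to1$ and $\hat\lambda_j\to1$. By (4) and Lemma 2.3,

$$\tilde t_j^2=\{h_*+o_{\mathsf P}(1)\}\frac N{f'(r_j)},\qquad t_j^2=\{h_*+o_{\mathsf P}(1)\}\frac N{\hat f'(\hat r_j)}.\tag{5}$$

Write either $f$ or $\hat f$ as $\omega_j/(x_j-x)+\psi(x)$. By Lemmas 2.3 and 2.4, $\psi'=o_{\mathsf P}(N)$ uniformly on $|x-x_j|\le c/N$, for any fixed $c$. Also, $N\omega_j$ is bounded away from zero and infinity in probability. Hence, if $\psi(x_j)\to-c_0\ne0$, the function has a zero at $x_j-\{1+o_{\mathsf P}(1)\}\omega_j/c_0$, and its derivative there is $\{1+o_{\mathsf P}(1)\}c_0^2/\omega_j$.

For $f$, Lemma 2.4 gives $c_0=1$. Thus $\tilde t_j^2=h_*\zeta_{j-k_*}^2+o_{\mathsf P}(1)$, which proves part 1. For $\hat f$,

$$\psi(x_j)=\sum_{i\ne j}\frac{\omega_i}{x_i-x_j}+\sum_{i>k}\frac{\omega_i}{x_j-x_i}-\frac{\bar\omega}{x_j-\bar x}\to-\frac{1-(1-\nu)\kappa}2.$$

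If $(1-\nu)\kappa<1$, the zero lies below $x_j$ and is $\hat r_j$, which proves part 2. If $(1-\nu)\kappa>1$ and $j<k$, apply the same calculation at $x_{j+1}$. The zero now lies just above $x_{j+1}$, so it is again $\hat r_j$, and part 3 follows.

Finally, suppose $\kappa>1$. The function $\hat f$ increases on $(\bar x,x_k)$, and $\hat f(x_k-N^{-\delta})\to(\delta\kappa-1)/2$. Hence $\hat\Delta=x_k-\hat r_k$ satisfies $\hat\Delta=N^{-1/\kappa+o_{\mathsf P}(1)}$ and $A(\hat\Delta)\to1/2$. Fix $\delta<1/\kappa$. Convexity of $A$ and a termwise comparison give, with probability tending to one,

$$N^\delta\{A(\hat\Delta)-A(N^{-\delta})\}\le-A'(\hat\Delta)\le A(\hat\Delta)/\hat\Delta.$$

The difference in braces has a positive limit. Thus $\hat f'(\hat r_k)=-A'(\hat\Delta)+O_{\mathsf P}(1)=N^{1/\kappa+o_{\mathsf P}(1)}$, and (5) gives part 4. □

The following consequence is immediate from parts 1 and 2 and the identity $\|\hat\beta\|^2=\sum_{j\le k}t_j^2\hat\sigma^2/\{(n-k)\hat\lambda_j\}$, together with its analogue for the classical estimate $\tilde\beta$.

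**Corollary 2.1.** *Under Assumptions 1–3 with $k$ fixed, $t_j^2\to4h_*\chi_1^2$ in distribution for every superfluous $j$, and $\lim\mathsf P(|t_j|>1.96)>0.32$. If $k_*=0$, then $\|\hat\beta-\beta_*\|^2/\|\tilde\beta-\beta_*\|^2\to4$.*

## 3 Implementation

### 3.1 Maximizing the likelihood

For fixed $\alpha$, the function $g_n$ is minimized by the average $\bar\tau(\alpha)$ of $1/\mu_{k+1},\dots,1/\mu_{p+1}$. The minimum is $p+1-k$ times the logarithm of the ratio of their arithmetic and geometric means. The joint likelihood therefore chooses the one number $\alpha$ that makes these eigenvalues as equal as possible, and (3) then gives the fit. For a single response, this replaces the search over a $p\times k$ matrix in Ekvall (2020) by a scalar search. We do not claim that the scalar criterion is unimodal.

### 3.2 Calibration

Correcting $t_j$ directly requires $h_*$ and $\kappa$. The following statistic requires neither of them, nor $k_*$.

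**Proposition 3.1.** *Under the conditions of Theorem 2.2, whatever the value of $\kappa$,*

$$(p+1-k)\,b_j^2\Big/\sum_{i>k}b_i^2\to\chi_1^2\quad\text{in distribution.}$$

*Proof.* The statistic is $\{1+o(1)\}N\omega_j/\sum_{i>k}\omega_i$. Apply Lemmas 2.3 and 2.4. □

## 4 Discussion

Letting the response influence the components has a cost that does not vanish as $p/n\to0$. The predictors are nearly indifferent between many candidates for a superfluous component, so one response is enough to tilt the choice. This gives a theoretical reason for Ekvall's (2020) empirical advice to prefer few components.

Our results concern components beyond the true number. They do not cover a component with $d_j>0$ and $\gamma_{*j}=0$, and so do not contradict the analysis of the two leading components in his data example. The critical case $(1-\nu)\kappa=1$, several responses, and non-normal data are left open. We have not run simulations. Since the proof uses $\log k/\log p\to1$ when $\kappa>0$, we expect the location of the threshold to be approached slowly.

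## A Proofs

Let $\Sigma_Z$ be a positive definite joint covariance matrix with residual variance $\sigma^2$. Let $\ell_i$ be the eigenvalues of its predictor block and $\gamma_i$ the coordinates of its regression coefficient in a corresponding eigenbasis. Taking a Schur complement gives

$$\frac1{e_1^\mathsf T(J_\alpha-\mu\Sigma_Z)^{-1}e_1}=\alpha-\mu\sigma^2-\sum_i\frac{\mu\ell_i\gamma_i^2}{1-\mu\ell_i}.\tag{6}$$

*Proof of Theorem 2.1.* With $\Sigma_Z=S_Z$, the left side of (6) is $1/F(\mu)$. The right side decreases from $\infty$ to $-\infty$ on each of the $p+1$ intervals determined by the points $1/\lambda_i$. This proves the strict interlacing, the limits as $\alpha\to-\infty$, and that all $b_j\ne0$. Comparing residues gives $F'(1/\lambda_j)=\lambda_j/\tilde\gamma_j^2$, where $\tilde\gamma_j$ is the classical coefficient. Since $\tilde t_j^2=(n-k)\lambda_j\tilde\gamma_j^2/\tilde\sigma^2$, the first part of (4) follows.

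Maximizing the likelihood means minimizing $\operatorname{tr}\phi(\Xi^{-1})$, where $\Xi=S_Z^{-1/2}\Sigma_ZS_Z^{-1/2}$. A minimizer exists for generic data (Ekvall, 2020, Theorem 2.1).

We first show that every value $g_n(\alpha,\bar\tau(\alpha))$ is attained in the model. Any positive definite $\Sigma_Z=\tau J_\alpha+LL^\mathsf T$ with $L\in\mathbb R^{(p+1)\times k}$ satisfies (1), because its regression coefficient lies in the column space of the last $p$ rows of $L$. For finite $\alpha$ we have $\bar\tau(\alpha)\mu_k<1$, so the matrix (3) built from $(\alpha,\bar\tau(\alpha))$ is of this form and attains the value. For $\alpha=-\infty$, combine ordinary least squares with the best fit to $S_X$ having at most $k-1$ spikes. That fit keeps the $k-1$ leading eigenpairs and averages the other eigenvalues (Tipping and Bishop, 1999). The combination satisfies (1) with $D_{kk}=0$ and attains the value.

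Now take a minimizer. If $\hat\beta$ is not in the column space of $\hat\Sigma_X-\hat\tau I_p$, that matrix has rank at most $k-1$. The minimizer must then be the combination just described, and $\hat\alpha=-\infty$.

Otherwise, $\hat\Sigma_X\hat\beta$ is also in that column space, so $\hat\Sigma_Z=\hat\tau J_{\hat\alpha}+LL^\mathsf T$ for some real $\hat\alpha$ and some $L$. Write $\Xi=\hat\tau M_{\hat\alpha}+P$. Stationarity in $L$ gives $(\Xi^{-1}-\Xi^{-2})P=0$, that is, $\Xi P=P$. Hence $P$ commutes with $M_{\hat\alpha}$, and

$$P=\sum_{j\in\mathcal J}(1-\hat\tau\mu_j)o_jo_j^\mathsf T$$

for a set $\mathcal J$ of at most $k$ indices with $\hat\tau\mu_j<1$. This set contains 1 if $\mu_1\le0$. The objective equals $\sum_{j\notin\mathcal J}\phi\{1/(\hat\tau\mu_j)\}$. Since $\phi$ increases on $(1,\infty)$, exchanging indices shows $\mathcal J=\{1,\dots,k'\}$ for some $k'\le k$. The objective is therefore at least $g_n(\hat\alpha,\hat\tau)$. By the attainability shown above, equality holds and $(\hat\alpha,\hat\tau)$ minimizes $g_n$. Then $\hat\tau\mu_k<1$, which forces $k'=k$ and proves (3).

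It follows that $\hat F(\mu)=b^\mathsf T(M_{\hat\alpha}-\mu\Xi)^{-1}b=e_1^\mathsf T(J_{\hat\alpha}-\mu\hat\Sigma_Z)^{-1}e_1$. This function has $k$ simple zeros between its $k+1$ poles. By (6) they are the $1/\hat\lambda_j$, so $\hat\lambda_1>\dots>\hat\lambda_k>\hat\tau$, and $\hat F'(1/\hat\lambda_j)=\hat\lambda_j/\hat\gamma_j^2$.

Because $\hat D$ is positive definite, the covariance matrix of $(Y_i,\hat U^\mathsf TX_i)$ is locally unconstrained when the span of $\hat U$ is held fixed. Its fitted and sample versions therefore agree. Thus $t_j^2=(n-k)\hat\lambda_j\hat\gamma_j^2/\hat\sigma^2$, which completes the proof of (4). □

We next need estimates for white Wishart eigenvalues. Let $n'W_0$ be an $N\times N$ Wishart matrix with $n'$ degrees of freedom and identity scale. Write the eigenvalues of $W_0$ in decreasing order as $\ell_l=1+\epsilon y_l$, and put $\xi_l=y_l/\ell_l$. We use three published results.

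- The empirical distribution of the $y_l$ tends to $\mathsf m$ (Bai and Yin, 1988).
- With probability at least $1-2e^{-t^2/2}$, every $\sqrt{n'\ell_l}$ is within $\sqrt N+t$ of $\sqrt{n'}$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\max_l|y_l|\to2$, and this maximum has bounded moments.
- Let $q_l$ be the upper $l/N$ quantile of the density $\{4-(y-\epsilon)^2\}_+^{1/2}/\{2\pi(1+\epsilon y)\}$. Under Assumption 2, for all $\theta,c>0$ and large $N$, with probability at least $1-N^{-c}$,

$$|y_l-q_l|\le N^{\theta/2-2/3}\,l^{-1/3}\quad\text{for all }l\le N/2\tag{7}$$

(Bloemendal et al., 2014, Theorem 2.10).

The factor $N^{\theta/2}$ makes (7) too weak for eigenvalues very close to a given one. For those we adapt the loop equation argument of Bourgade et al. (2022), centering it at a random eigenvalue.

**Lemma A.1.** *Suppose Assumption 2 holds, $K\ge1$, and $\{12K/(\pi^2N)\}^{1/3}\log N\to\kappa'<\infty$. Then $N\min_{l\ne K}|\xi_l-\xi_K|\to\infty$ and, for every $\delta\in(0,1]$,*

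$$\frac1N\sum_{l<K}\frac1{\xi_l-\xi_K+N^{-\delta}}\to\frac{\delta\kappa'}2,\qquad\frac1N\sum_{l>K}\frac1{\xi_K-\xi_l+N^{-\delta}}\to1+\frac{\delta\kappa'}2.$$

*Proof.* Since $\xi_l-\xi_K=(y_l-y_K)/(\ell_l\ell_K)$, it suffices to consider the $y_l$. Fix $\theta\in(0,1/5)$ and let $\rho=1/\log N$. We work on the event where (7) holds and $\max_l|y_l|\le3$. There $|y_K-2-\epsilon|\lesssim\rho^2$, where $\lesssim$ hides constants that do not depend on $n$ or $\theta$.

The ordered eigenvalues have density proportional to $\prod_{i<l}(y_i-y_l)\prod_i\ell_i^{(n'-N-1)/2}e^{-n'\ell_i/2}$, which vanishes on the boundary of its support. For smooth functions $u_i$ of $(y_1,\dots,y_N)$ that grow polynomially along with their derivatives, integration by parts gives

$$\mathbb E\sum_i(\ell_i\partial_iu_i+u_i\mathcal D_i)=0,\qquad\mathcal D_i=\sum_{l\ne i}\frac{\ell_i+\ell_l}{2(y_i-y_l)}-\frac N2y_i.\tag{8}$$

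In both uses of (8), each term is either non-negative and being bounded from above, or is bounded by a polynomial in $N$ and $\max_l|y_l|$. Our event fails with probability smaller than any power of $1/N$. We may therefore restrict expectations to it, at a negligible cost.

*Step 1: counting.* For $1/(N\rho)\le\eta\le N^{-1/2}$, let $z=y_K+\mathrm i\eta$, $v_i=1/(y_i-z)$, $s=N^{-1}\sum_iv_i$, and

$$P=(1+\epsilon z)s^2+(z+\epsilon)s+1,\qquad Q=2(1+\epsilon z)s+z+\epsilon,\qquad R=|Q|+\rho.$$

The definition of $Q$ gives $\operatorname{Im}s\lesssim R$ and $|s|\lesssim1+R$. The identity $Q^2=4(1+\epsilon z)P+(z-\epsilon)^2-4$ gives $|P|\lesssim R^2$ and $R^4\lesssim|P|^2+\rho^4$. Symmetrizing the double sum shows

$$\sum_iv_i\mathcal D_i=-\frac{N^2}2P+\frac12\sum_i\ell_iv_i^2.$$

For $i\ne K$ we have $\partial_iv_i=-v_i^2$ and $\partial_iP=-Qv_i^2/N$. Also $\partial_Kv_K=0$ and $\partial_KP=QN^{-1}\sum_{i\ne K}v_i^2+\epsilon s^2+s$. Apply (8) to $u_i=v_i\bar P$, and use $|v_i|\le1/\eta$, $\sum_i|v_i|^2=N\operatorname{Im}s/\eta$, and $1/(N\eta)\le\rho$. This yields

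$$\mathbb E|P|^2\lesssim\rho\,\mathbb ER^3+\rho^2\,\mathbb ER^2+\rho N^{-1}\mathbb E(1+R^2).$$

Young's inequality now gives $\mathbb ER^4\lesssim\rho^4$. The number of eigenvalues within $4\eta$ of $y_K$ is at most $17N\eta\operatorname{Im}s\lesssim N\eta R$.

*Step 2: repulsion.* Take $\eta=1/(N\rho)$ and $\mathcal I=\{l:|y_l-y_K|\le4\eta\}$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Put $u_i=\operatorname{sgn}(K-i)\chi\{(y_i-y_K)/\eta\}$.

If $u_i\ne0$, a termwise comparison gives $\sum_{l\notin\mathcal I}(y_i-y_l)^{-1}=-Ns+O(N\operatorname{Im}s)$. Hence $\mathcal D_i$, with the terms $l\in\mathcal I$ removed, equals $-NQ/2+O(NR)=O(NR)$. The removed terms contribute

$$\sum_{i,l\in\mathcal I,\ i<l}\frac{\ell_i+\ell_l}2\,\frac{u_i-u_l}{y_i-y_l}$$

to $\sum_iu_i\mathcal D_i$. Pairs on the same side of $K$ contribute $O(1/\eta)$ each, and all other pairs contribute non-negative amounts. We keep those that involve $K$. Since $|\partial_iu_i|\lesssim1/\eta$, (8) gives

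$$\mathbb E\sum_{0<|y_l-y_K|\le\eta}\frac1{N|y_l-y_K|}\lesssim\mathbb E\left(\frac{|\mathcal I|^2}{N\eta}+|\mathcal I|R\right)\lesssim N\eta\,\mathbb ER^2\lesssim\rho.$$

This proves the claim about the smallest gap.

By Step 1, each dyadic range of distances between $1/(N\rho)$ and $N^{2\theta-1}$ adds $O(\rho)$ to this expectation. There are $O(\theta\log N)$ such ranges. The indices with $0<|l-K|\le N^\theta$ therefore contribute to either sum in the lemma at most $2N^{-\theta}$ plus a variable with expectation $O(\theta+\rho)$.

*Step 3: the remaining indices.* For $l\le N/2$, the distance $|q_l-q_K|$ is of order $N^{-2/3}|l^{2/3}-K^{2/3}|$. If also $|l-K|>N^\theta$, then (7) gives $y_l-y_K=\{1+o(1)\}(q_l-q_K)$ uniformly.

The density at $q_K$ is asymptotic to $\varrho=\{3K/(2\pi^2N)\}^{1/3}$, and $\varrho\log N\to\kappa'/2$. For $l\le2K$, the quantity $N|q_l-q_K|$ is of order $|l-K|/\varrho$, and the ratio of the two tends to one when $|l-K|\le K/\log N$. So on each side of $K$, the indices with $N^\theta<|l-K|\le K$ contribute

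$$\{1+o(1)\}\sum_{N^\theta<i\le K/\log N}\frac\varrho{i+\varrho N^{1-\delta}}+O(\varrho\log\log N)\to\min(\delta,1-\theta)\frac{\kappa'}2.$$

Here we used that $\log K/\log N\to1$ if $\kappa'>0$.

The indices still left exceed $2K$. Those with $l\le\theta N$ contribute $O(\theta^{1/3})$. By weak convergence, the others contribute $1+O(\theta^{1/3})+o_{\mathsf P}(1)$, because $\int(2-y)^{-1}d\mathsf m(y)=1$. Let $\theta\to0$. □

The next lemma is deterministic. It measures perturbations in a relative sense, as in Veselić and Slapničar (1993). Let $\varphi_\Delta(y)=\mathbf 1(y>0)/(y+\Delta)$.

**Lemma A.2.** *Let $H_0$ and $H=H_0+V$ be symmetric, with $H_0$ invertible, and put $T=|H_0|^{-1/2}$. Suppose $\|TVT\|_F\le\delta\le1/2$, $\|T(w-w_0)\|\le\delta$, and $\|Tw_0\|\le c_1$, where $c_1\ge1$. Then $H$ and $H_0$ have the same inertia and, for a universal constant $c$,*

$$\sup_{\Delta\ge0}\left|w^\mathsf T\varphi_\Delta(\pm H)w-w_0^\mathsf T\varphi_\Delta(\pm H_0)w_0\right|\le cc_1^2\delta.$$

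*Proof.* By symmetry and continuity we may take the plus sign and $\Delta>0$. For $\eta\ge0$, the matrix $T(H_0-\mathrm i\eta)T$ is normal, with eigenvalues of modulus at least one. Hence $H_0+tV$ is invertible for $t\in[0,1]$, which proves the claim about inertia.

For the same reason, $R=(H-\mathrm i\eta)^{-1}$ and $R_0=(H_0-\mathrm i\eta)^{-1}$ satisfy $\|T^{-1}RT^{-1}\|\le2$ and $\|T^{-1}(R-R_0)T^{-1}\|\le2\delta$. Thus $|w^\mathsf TRw-w_0^\mathsf TR_0w_0|\lesssim c_1^2\delta$ for all $\eta$. Next,

$$Rw-R_0w_0=R_0T^{-1}\{T(w-w_0)-(TVT)T^{-1}Rw\},$$

where $\|T^{-1}Rw\|\le3c_1$. For any fixed matrix $B$, we have $\int_0^\infty\|R_0T^{-1}B\|_F^2\,d\eta=\pi\|B\|_F^2/2$. So in $L^2(d\eta)$, the norm of $Rw-R_0w_0$ is $O(c_1\delta)$ and that of $R_0w_0$ is $O(c_1)$. The result now follows from

$$w^\mathsf T\varphi_\Delta(H)w=\frac1\pi\int_0^\infty\frac{\Delta\operatorname{Re}(w^\mathsf TRw)+\eta^2\|Rw\|^2}{\Delta^2+\eta^2}\,d\eta,$$

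which is checked one eigenvalue at a time. □

The remaining proofs share a representation of $(M_\alpha,b)$. With $\alpha_*=\sigma_*^2-\sum_i(1+d_i)\gamma_{*i}^2/d_i$, the true covariance matrix is $\Sigma_{Z*}=J_{\alpha_*}+L_*L_*^\mathsf T$ for an $L_*$ of rank $k_*$. Choose $B$ such that

$$B^\mathsf T\Sigma_{Z*}B=I_{p+1},\qquad B^\mathsf TJ_{\alpha_*}B=\operatorname{diag}(\Lambda,I_N),\qquad B^\mathsf Te_1=\sqrt{b_*}\,(c_*^\mathsf T,e^\mathsf T)^\mathsf T.$$

Here $I_{k_*}-\Lambda$ is positive definite, and $\Lambda$ and $c_*$ can be taken not to depend on $n$. For $\Sigma_{Z*}$ and $\alpha_*$, the right side of (6) vanishes at $\mu=1$ with derivative $-\sigma_*^2h_*=-1/b_*$. Hence $\|e\|=1$.

The block Bartlett decomposition gives $B^\mathsf TS_ZB=CC^\mathsf T$, where $C$ is block lower triangular with independent blocks. These are a symmetric $C_1\to I_{k_*}$, the block $\epsilon G/\sqrt N$ below it with $G$ standard normal, and $W_0^{1/2}$. The matrix $C^{-1}B^\mathsf TS_Z^{1/2}$ is orthogonal and transforms $(M_\alpha,b)$ into $(C^{-1}B^\mathsf TJ_\alpha BC^{-\mathsf T},C^{-1}B^\mathsf Te_1)$.

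Rotate the last $N$ coordinates to make $W_0$ diagonal. Then $e$ becomes $\zeta/\|\zeta\|$, where $\zeta$ and the rotated $G$ are standard normal and independent of the $\xi_l$. Let $E=W_0^{-1/2}GC_1^{-1}/\sqrt N$. In this basis, $H_*=(I-M_{\alpha_*})/\epsilon$ equals $H_0+V$, where

$$H_0=\operatorname{diag}\!\left(\frac{I-C_1^{-1}\Lambda C_1^{-1}}\epsilon,\ \xi_1,\dots,\xi_N\right),\qquad V=\begin{pmatrix}0&C_1^{-1}\Lambda E^\mathsf T\\E\Lambda C_1^{-1}&-\epsilon E\Lambda E^\mathsf T\end{pmatrix},\tag{9}$$

and

$$w=\frac b{\sqrt{b_*}}=\begin{pmatrix}C_1^{-1}c_*\\W_0^{-1/2}\zeta/\|\zeta\|-\epsilon Ec_*\end{pmatrix}.\tag{10}$$

Finally, put $a=b_*(\alpha_*-\hat\alpha)/\epsilon\in(-\infty,\infty]$. When $a$ is finite, the $x_i$ are the eigenvalues of $H=H_*+aww^\mathsf T$, and the $\omega_i$ are the squared coordinates of $w$ in its eigenbasis. When $a=\infty$, we define $x_i$ for $i\ge2$ through $\mu_i(-\infty)$.

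*Proof of Lemma 2.3.* Let $x_i^*$ be the eigenvalues of $H_*$ in decreasing order, and let $f_*(z)=w^\mathsf T(H_*-z)^{-1}w$. The first block of $H_0$ has positive eigenvalues of order $1/\epsilon$, and $\|E\|=O_{\mathsf P}(1)$. So for bounded $z$, the Schur complement of that block in $H_*-z$ is $\operatorname{diag}(\xi_l)-z+O_{\mathsf P}(\epsilon)$. Consequently,

$$x_i^*\to\infty\ \ (i\le k_*),\qquad\max_l|x^*_{k_*+l}-\xi_l|\to0,\qquad f_*(z)\to\int\frac{d\mathsf m(y)}{y-z}\ \ (\operatorname{Im}z>0).\tag{11}$$

We show $a\to0$. Passing to a subsequence, we may assume these limits and those for the $\xi_l$ hold almost surely, and argue for a fixed outcome.

Let $u_i=x_i/(1-\epsilon x_i)$ and define $u_i^*$ similarly. Then $\hat\tau=1+\epsilon\bar u$, where $\bar u$ is the average of $u_{k+1},\dots,u_{p+1}$. Since $k>k_*$, interlacing shows that $u_{k+1},\dots,u_p$ eventually lie in $[-3,3]$ and have empirical distribution tending to $\mathsf m$. Thus $\bar u=o(1)+O(|u_{p+1}|/p)$, and $\hat\tau\to1$ because $\epsilon|u_{p+1}|\le1$.

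Put $q(u)=\epsilon^{-2}\phi\{(1+\epsilon u)/\hat\tau\}$. The inequality $g_n(\hat\alpha,\hat\tau)\le g_n(\alpha_*,\hat\tau)$ says

$$\sum_{i>k}\{q(u_i)-q(u_i^*)\}\le0,\qquad\text{where}\quad q'(u)=\frac{u-\bar u}{\hat\tau(1+\epsilon u)}.\tag{12}$$

The intervals between $u_i^*$ and $u_i$ are disjoint, by interlacing. So everything in (12) other than $q(u_{p+1})$ sums to $O(1+\bar u^2)$. Since $q(u)\ge(u-\bar u)^2/(2\hat\tau^2)$ for $u\le\bar u$, it follows that $u_{p+1}$ is bounded. Hence $\bar u\to0$, $\bar x\to0$, and (12) becomes

$$\sum_{i>k}\int_{x_i^*}^{x_i}x\,dx\le o(1).\tag{13}$$

Suppose $a$ does not tend to zero, so that $1/a\to a_0\in\mathbb R$ along a subsequence. We evaluate (13) using the spectral shift function of a rank-one perturbation (see Simon, 2005, Chapter 11). The $x_i$ solve $f_*(x)+1/a=0$, and $f_*$ increases between its poles. Let $I_n(x)=\mathbf 1\{f_*(x)+1/a<0\}$.

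If $a>0$, the intervals in (13) make up $\{x<x_k^*:I_n(x)=1\}$. If $a<0$, they make up $\{x<x_{k+1}^*:I_n(x)=0\}$ and are traversed downwards, so any part below $-2$ contributes positively. Now $x_k^*$ and $x^*_{k+1}$ tend to $2$ and $x_{p+1}^*\to-2$. In both cases, then, the left side of (13) is at least $\int_{-2}^2xI_n(x)\,dx-o(1)$.

The Poisson integral of $I_n$ is $\pi^{-1}\arg\{f_*(z)+1/a\}$. Since $0\le I_n\le1$, (11) implies that on $[-2,2]$ the functions $I_n$ converge weak-$*$ to

$$I(x)=\pi^{-1}\arg\left\{a_0-x/2+\mathrm i\sqrt{1-x^2/4}\right\}.$$

For $0<x<2$ we have $I(x)>I(-x)$. Thus $\int_{-2}^2xI(x)\,dx>0$, contradicting (13).

So $a\to0$ and $\|H-H_*\|\to0$. The limits (11) therefore hold for $H$ too. Together with $k/N\to0$, they give the claims about the $x_i$, the $\omega_i$, and $\bar\omega$.

Finally, classical PCR maximizes the marginal likelihood of the predictors, so $\hat\sigma^2\le\tilde\sigma^2$. Both are at least the mean squared residual of ordinary least squares, which tends to $\sigma_*^2$. Since $\|S_Z-\Sigma_{Z*}\|\to0$ and the $d_i$ are fixed, the span of the $k_*$ leading eigenvectors of $S_X$ is consistent. Hence $\tilde\sigma^2\le\sigma_*^2+o_{\mathsf P}(1)$. □

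*Proof of Lemma 2.4.* Let $K=j-k_*$. Passing to a subsequence, we may assume Lemma A.1 applies. Its limits are unchanged if the $l$th summand is multiplied by $\zeta_l^2$. Indeed, given the $\xi_l$, the variance of the weighted sum is at most twice the largest summand times the sum, and the largest summand tends to zero.

Fix $u\ne0$ and let $x_0=\xi_K-u/N$, $T=|H_0-x_0|^{-1/2}$, and $w_0=(0,\zeta^\mathsf T)^\mathsf T/\sqrt N$. Lemma A.1 gives $N^{-1}\sum_l|\xi_l-x_0|^{-1}=O_{\mathsf P}(1)$. Let $T_1$ and $T_2$ be the two diagonal blocks of $T$. Then $\|T_1\|=O_{\mathsf P}(\sqrt\epsilon)$, and taking conditional expectations shows that $\|Tw_0\|$ and $\|T_2E\|_F$ are $O_{\mathsf P}(1)$. By (9), (10), and $a\to0$,

$$\|T(w-w_0)\|\to0,\qquad\|T(V+aww^\mathsf T)T\|_F\to0.$$

Hence Lemma A.2 applies to $H_0-x_0$ and $H-x_0$.

The statement about inertia, used for small and for large $|u|$, gives

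$$N(x_j-\xi_K)\to0,\qquad N\min_{i\ne j}|x_i-x_j|\to\infty.\tag{14}$$

The bound with $\Delta=0$ and both signs gives $\sum_i\omega_i/|x_i-x_0|=O_{\mathsf P}(1)$ and $f(x_0)=\zeta_K^2/u-1+o_{\mathsf P}(1)$. In view of (14), the first of these is the claimed bound on the absolute sum, and the second says

$$\frac{N\omega_j}u+\sum_{i\ne j}\frac{\omega_i}{x_i-x_j}=\frac{\zeta_K^2}u-1+o_{\mathsf P}(1).$$

Adding and subtracting the cases $u=1$ and $u=-1$ finishes the proof. □

*Proof of Lemma 2.5.* Apply the preceding argument with $K=k-k_*$ and $u=1$, so that $\kappa'=\kappa$. With probability tending to one, $x_0$ lies in $(x_{k+1},x_k)$. Define the decreasing functions

$$A_+(\Delta)=\sum_{i\le k}\frac{\omega_i}{x_i-x_0+\Delta},\qquad A_-(\Delta)=\sum_{i>k}\frac{\omega_i}{x_0-x_i+\Delta}.$$

Lemmas A.1 and A.2 give, for $\delta\in(0,1)$,

$$A_+(N^{-\delta})\to\delta\kappa/2,\qquad A_-(N^{-\delta})\to1+\delta\kappa/2,\qquad A_-(0)\to1+\kappa/2.$$

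Since $x_k-x_0=O_{\mathsf P}(1/N)$, the first limit proves the claim about $A$.

The second sum in the lemma is $A_-(x_j-x_0)$, where $0<x_j-x_0\to0$. For fixed $\Delta>0$, Lemma 2.3 gives $A_-(\Delta)\to\int(2+\Delta-y)^{-1}d\mathsf m(y)$, which increases to one as $\Delta\downarrow0$. If $\kappa=0$, monotonicity now gives the limit one. If $\kappa>0$, then (7) and (14) give $x_j-x_0=N^{\nu-1+o_{\mathsf P}(1)}$, and monotonicity gives the limit $1+(1-\nu)\kappa/2$. □

## References

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *The Annals of Probability*, 16(2):863–875.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T., and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability*, 19(33):1–53.

Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016). On the principal components of sample covariance matrices. *Probability Theory and Related Fields*, 164:459–552.

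Bourgade, P., Mody, K., and Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Communications in Mathematical Physics*, 390:1017–1079.

Cooper, L. N. (1956). Bound electron pairs in a degenerate Fermi gas. *Physical Review*, 104(4):1189–1190.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

de Jong, S. and Kiers, H. A. L. (1992). Principal covariates regression: Part I. Theory. *Chemometrics and Intelligent Laboratory Systems*, 14:155–164.

Ekvall, K. O. (2020). Joint likelihood-based principal components regression. arXiv:2004.14009v1.

Ekvall, K. O. (2022). Targeted principal components regression. *Journal of Multivariate Analysis*, 190:104995.

Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

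Jöreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika*, 32(4):443–482.

Lenartowicz, P. and Plisiecki, H. (2026). Cheap and powerful tests for supervised subspaces: Per-component inference for PLS. arXiv:2609.36307.

Simon, B. (2005). *Trace Ideals and Their Applications*. American Mathematical Society, second edition.

Sur, P., Chen, Y., and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 175:487–558.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B*, 61(3):611–622.

van Driel, O. P. (1978). On various causes of improper solutions in maximum likelihood factor analysis. *Psychometrika*, 43(2):225–243.

Veselić, K. and Slapničar, I. (1993). Floating-point perturbations of Hermitian matrices. *Linear Algebra and its Applications*, 195:81–116.

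Yu, S., Yu, K., Tresp, V., Kriegel, H.-P., and Wu, M. (2006). Supervised probabilistic principal component analysis. In *Proceedings of the 12th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 464–473.
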